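# Statistical efficiency of coupled tensor models for probability mass function estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rank-$R$ probability mass function of $M$ variables can be estimated from a selection of $T$ of its 3D marginals, called a coupling. We determine how much accuracy is lost by keeping only these marginals, for random factors, any fixed alphabet and large $M$. For a class that includes the full coupling, random couplings with enough triplets and explicit couplings of nearly linear size, the optimal asymptotic covariance of every factor is given by scalar equations on the coupling hypergraph. For balanced couplings in this class with $T=o(M^3)$, the mean squared error is $1+c\gamma/(1-\gamma)$ times the Cramér–Rao bound of the complete sample. Here $c$ is explicit and $\gamma<1$ is the ratio of $R$ to the parameter-counting bound. Within the class, balanced couplings covering all pairs are optimal, and the unweighted PCTF3D criterion attains the bound when the coupling is slightly sparser than the full one. For a larger class, which includes sparse random couplings, no accuracy is lost if and only if $T\gg RM$.

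## 1. Introduction

Kargas, Sidiropoulos and Fu [1] showed that a low-rank probability mass function (PMF) can be recovered from its 3D marginals. Flores, Usevich and Brie [2] proposed fitting only some of the marginals, a method named PCTF3D. In [3], they bounded the recoverable rank by counting parameters and proved identifiability for Cartesian couplings.

Uniqueness concerns exact marginals. In practice the marginals come from a sample, and one needs to know how much of its information survives. This raises three questions: how many triplets are needed, which ones, and whether least squares uses them well. The experiments of [2] compare couplings and favor balanced ones, in which all variables appear equally often.

We answer these questions for random models with many variables, at ranks up to any fixed fraction of the counting bound. Theorem 3.3 gives the optimal covariance of each factor, and Theorem 3.4 shows when PCTF3D attains the optimal error. Identifiability follows from the same proof. For the full coupling on $I$ symbols, it holds up to rank $(1-o(1))M^2(I-1)^2/6$, which is asymptotically sharp. The constant in [3] is $1/27$.

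Efficient estimation of latent class models goes back to McHugh [4]. Cramér–Rao bounds for tensor models in Gaussian noise are computed in [5, 6], and the conditioning of random decompositions is studied in [7]. Moment estimators are shown in [8] to be efficient in Gaussian latent models at low signal-to-noise ratio. The closest high-rank analysis is [9], which treats sparsely sampled tensors with independent noise by the non-rigorous replica method. In our problem the rank grows, the design is a prescribed hypergraph, and the errors of different marginals are strongly dependent.

Our equations are a form of the deterministic equivalents known for matrices with independent entries [10]. The Jacobian has strongly dependent entries, so we derive them from a matrix martingale. This adapts the method of random characteristics [11], with a stopping argument in the spirit of [12]. The jumps are bounded by the iterated Khintchine inequality of [13, 14].

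Section 2 gives the background and Section 3 states the main results. Section 4 applies them to random and balanced couplings. Section 5 describes the Jacobian, and Section 6 proves the main results. Technical proofs are in Appendix A.

### Notations

We write $\preceq$ for the positive semidefinite order, $\|\cdot\|$ for the Euclidean or operator norm, and $\mathbf I$ for the identity. Matrix error terms are measured in operator norm. Limits are taken as $M\to\infty$, uniformly in all other indices.

Constants $c,C>0$ depend only on the fixed data $\nu,K$ of Section 3, and $\asymp$ denotes two-sided bounds with such constants. We write $a\lesssim b$ if $a\le C(\log M)^{C_0}b$ with an absolute exponent $C_0$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $M$.

## 2. Background: coupled models and their estimators

### 2.1. The coupled model

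Let $M$ variables take $I=q+1\ge2$ values each, with joint PMF
$$\mathcal H=\sum_{r=1}^R\lambda_r\,\mathbf a_r^{(1)}\otimes\cdots\otimes\mathbf a_r^{(M)}.$$
The weight vector $\boldsymbol\lambda$ and the factors $\mathbf a_r^{(m)}$ are probability vectors. Together they form the parameter $\boldsymbol\theta$. The index $r$ is a latent class.

A coupling $\mathcal T$ is a set of $T$ triplets of variables. We use the following quantities.

- $d_m$ is the number of triplets containing $m$, and $d=\min_m d_m$.
- $d_{jk}$ is the number of triplets containing two distinct variables $j,k$.
- $\mathcal E$ is the set of pairs with $d_{jk}>0$, $P=|\mathcal E|$, and $p_m$ is the number of these pairs containing $m$.
- $\mathbf V\in\{0,1\}^{T\times M}$ is the incidence matrix.

Since $d_{jk}\le M$ and $d_m\le p_m^2/2$, we have
$$P\ge 3T/M\ge d,\qquad P\ge M\sqrt{d/2}.\tag{1}$$

The model is *recoverable* if, for almost every $\boldsymbol\theta$, only finitely many parameters have the same marginals $\mathcal H^{(\tau)}$, $\tau\in\mathcal T$. It is *identifiable* if these parameters differ only by a permutation of the classes. By [3, Proposition 6.1], recoverability requires
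$$R\le\frac{1+Mq+Pq^2+Tq^3}{1+Mq}.\tag{2}$$

### 2.2. Asymptotic covariances

Let $\widetilde{\mathcal H}^{(\tau)}$ be the empirical marginals of $N$ independent observations.

**Definition 2.1.** A *marginal estimator* at an interior point $\boldsymbol\theta$ is a function $\widehat{\boldsymbol\theta}$ of the empirical marginals with two properties. It is differentiable at the true marginals, and it returns $\boldsymbol\theta'$ on the exact marginals of every $\boldsymbol\theta'$ near $\boldsymbol\theta$. Its *asymptotic covariance* is that of the Gaussian limit of $\sqrt N(\widehat{\boldsymbol\theta}-\boldsymbol\theta)$ as $N\to\infty$.

If the Jacobian of the marginals has full column rank, there is a smallest asymptotic covariance $\mathbf C^{\mathcal T}$. Optimally weighted least squares attains it [15]. Let $\mathbf C^{\rm CR}$ be the Cramér–Rao bound for one complete observation of the $M$ variables. A subscript $r,m$ denotes the diagonal block of $\mathbf a_r^{(m)}$. The *loss* of a coupling is the ratio of mean squared errors
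$$\operatorname{Loss}(\mathcal T)=\frac{\sum_{r,m}\operatorname{tr}\mathbf C^{\mathcal T}_{r,m}}{\sum_{r,m}\operatorname{tr}\mathbf C^{\rm CR}_{r,m}}\ \ge1.$$

The *PCTF3D estimator* is the minimizer near $\boldsymbol\theta$, under the simplex constraints, of
$$\sum_{\tau\in\mathcal T}\big\|\widetilde{\mathcal H}^{(\tau)}-\mathcal H^{(\tau)}(\boldsymbol\theta')\big\|_F^2.\tag{3}$$
If the true marginals have a unique decomposition, compactness shows that it is a global minimizer for large $N$.

### 2.3. Three known results

**Theorem 2.2** (Massarenti–Mella [16, Theorem 1.5]). *Let $X$ be an irreducible complex projective variety of dimension $n$ that spans its ambient space and has a generically finite Gauss map. If its $(R+1)$-th secant variety has dimension $(R+1)(n+1)-1$, then a general point of its $R$-th secant variety has a unique decomposition into $R$ points of $X$.*

In the next two statements, matrix dimensions are polynomial in $M$.

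**Theorem 2.3** (matrix Freedman inequality [17]). *Consider a martingale of symmetric matrices starting at zero. Suppose its increments have norm at most $b$ and its predictable quadratic variation has norm at most $v$. Then w.o.p. all its values have norm $\lesssim\sqrt v+b$.*

**Theorem 2.4** (matrix Khintchine inequality; see [14, 18]). *Let $\xi_k$ be independent, centered and bounded by $C$. For fixed matrices $\mathbf B_k$ and $p\ge\log M$,*
$$\Big(\mathbb E\big\|\textstyle\sum_k\xi_k\mathbf B_k\big\|^p\Big)^{1/p}\le C\sqrt p\,\max\Big\{\big\|\sum_k\mathbf B_k\mathbf B_k^{\sf T}\big\|,\ \big\|\sum_k\mathbf B_k^{\sf T}\mathbf B_k\big\|\Big\}^{1/2}.$$

## 3. Efficiency: key results

### 3.1. Random factors and admissible couplings

Fix $K\ge1$ and a law $\nu$ on the probability simplex of $\mathbb R^I$. We assume that $\nu$ has a bounded density and is invariant under permutations of the $I$ symbols. Throughout, the factors are independent with law $\nu$, and the weights are deterministic with $K^{-1}\le R\lambda_r\le K$. Put
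$$\kappa=\frac{I\,\mathbb E\|\mathbf a\|^2-1}{I-1}\in(0,1),\qquad \sigma=(1-\kappa)^2(1+2\kappa),\qquad\kappa'=\frac{\kappa}{1+2\kappa}.$$
For the uniform law, $\kappa=1/(I+1)$.

Let $\delta=(\log M)^{-\beta}$. The absolute constant $\beta$ is chosen large enough that each bound of the form $\lesssim\delta^{1/8}$ below is $o(1/\log M)$.

**Definition 3.1.** A coupling with $d\geq1$ is *admissible* if
$$\max_m d_m\le Kd,\qquad \mathbf V^{\sf T}\mathbf V\succeq K^{-1}d\,\mathbf I,\qquad \max_{j\ne k}d_{jk}\le\delta d.$$
It is *thick* if, in addition, $\max_m p_m\le\delta d$.

The condition on $\mathbf V$ excludes nearly Cartesian couplings. Thickness says that each variable lies in many more triplets than pairs. For a thick coupling, the right side of (2) is $(1+o(1))Tq^2/M$. We therefore set
$$s=R/q^2,\qquad\gamma=\frac{RM}{Tq^2}.$$

### 3.2. Equations on the hypergraph

For positive numbers $x_1,\dots,x_M$, write $x_\tau=\sum_{m\in\tau}x_m$ and $\bar x=\frac1M\sum_{m=1}^Mx_m$. Consider the equations
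$$\sum_{\tau\ni m}\frac{x_m}{1+x_\tau}=s\qquad(1\le m\le M),\tag{4}$$
$$\sum_{\{j,k\}\in\mathcal E}\frac{x_0}{\kappa'+x_0+x_j+x_k}=s.\tag{5}$$
Let $e(S)$ count the triplets that meet a set $S$ of variables, and put $\rho=\min_{S\neq\emptyset}e(S)/|S|$.

**Lemma 3.2.** *System (4)–(5) has a positive solution if and only if $s<\rho$. The solution is unique. If $3s<d$, it exists and satisfies*
$$\frac{s}{\max_jd_j-3s}\le x_m\le\frac{s}{d-3s}\qquad(1\le m\le M).\tag{6}$$

*Proof.* Summing (4) over $S$ gives $s|S|<e(S)$. Conversely, with $x_m=e^{t_m}$, system (4) describes the critical points of the strictly convex function
$$f(\mathbf t)=\sum_\tau\log\Big(1+\sum_{m\in\tau}e^{t_m}\Big)-s\sum_mt_m.$$
The first sum is at least $\int_0^\infty e(\{m:t_m>h\})\,dh\ge\rho\sum_m\max(t_m,0)$. Hence $f$ is coercive when $s<\rho$.

In that case $s<T/M\le P/3$. The left side of (5) increases from $0$ to $P$, which determines $x_0$. Finally, $\rho\ge d/3$, and (6) follows by evaluating (4) at a largest and at a smallest $x_m$. ∎

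### 3.3. The main results

Let $\boldsymbol\Pi=\mathbf I-\mathbf 1\mathbf 1^{\sf T}/I$ be the centering matrix, and set
$$c_*=\frac{(1-\kappa)(1+2\kappa)}{\kappa^2}\cdot\frac{\sum_r\lambda_r^{-2}}{R\sum_r\lambda_r^{-1}}.$$
The last fraction equals $1$ for equal weights.

**Theorem 3.3.** *Let $\mathcal T$ be admissible, and suppose that (4) has a solution with $K^{-1}\le x_m\le K$ for $1\le m\le M$.*

1. *For large $M$, the rank-$R$ model is identifiable.*
2. *With probability tending to one, for all $r,m$ and with $\mathbf a=\mathbf a_r^{(m)}$,*
$$\mathbf C^{\mathcal T}_{r,m}\preceq\mathbf C^{\rm CR}_{r,m}+\frac{\sigma}{\kappa^2R\lambda_r^2}\Big(\frac{x_m}{I}\boldsymbol\Pi+\frac{x_0}{\kappa}\boldsymbol\Pi\mathbf a\mathbf a^{\sf T}\boldsymbol\Pi\Big)+o(R),\tag{7}$$
*where $\mathbf C^{\rm CR}_{r,m}=(\operatorname{Diag}\mathbf a-\mathbf a\mathbf a^{\sf T})/\lambda_r+o(R)$. Moreover,*
$$\operatorname{Loss}(\mathcal T)\le1+c_*(\bar x+x_0)+o(1).\tag{8}$$
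3. *If $\mathcal T$ is thick, then (7) and (8) are equalities.*

Both main terms in (7) have order $R$. The number $x_m$ measures the excess error on variable $m$. The term in $x_0$ comes from estimating the weights. By (5), $x_0\asymp d/P$, so by (1) this term vanishes when $T=o(M^3)$.

**Theorem 3.4.** *Under the assumptions of Theorem 3.3, let $\mathcal T$ be thick with $T\le\delta M^3$. Then, with probability tending to one, the asymptotic mean squared error of the PCTF3D estimator on the factors is $(1+o(1))\sum_{r,m}\operatorname{tr}\mathbf C^{\mathcal T}_{r,m}$.*

We discuss the consequences before giving the proofs.

## 4. Random and balanced couplings

**Example 4.1.** The following couplings are admissible with $K=4$ for large $M$, and satisfy $\max_md_m=(1+o(1))d$.

- *The full coupling.* Here $\mathbf V^{\sf T}\mathbf V=\binom{M-2}{2}\mathbf I+(M-2)\mathbf 1\mathbf 1^{\sf T}$. It is thick.
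- *Random couplings*, with probability tending to one. Keep each triplet independently, with $\mathbb ET\ge M(\log M)^{\beta+2}$. The conditions follow from the scalar and matrix Chernoff bounds [18]. The coupling is thick if $\mathbb ET\ge M^2/\delta$.
- *Sliding windows.* Take all triplets within $b$ cyclically consecutive variables, where $4/\delta\le b\le M/2$. Then $d_m=3\binom{b-1}2$ and $d_{jk},p_m\le2b$. Averaging the first example over the windows gives $\mathbf V^{\sf T}\mathbf V\succeq\binom{b-2}2\mathbf I$. These couplings are thick, and can have only $M(\log M)^{O(1)}$ triplets.

**Corollary 4.2.** *Let $\mathcal T$ be admissible with $\max_md_m=(1+o(1))d$, and let $\gamma$ stay in a compact subset of $(0,1)$. Put $\xi=\gamma/(3(1-\gamma))$. Then the model is identifiable for large $M$, and with probability tending to one*
$$\operatorname{Loss}(\mathcal T)\le1+c_*\Big(\xi+\frac{s}{P-s}(\kappa'+2\xi)\Big)+o(1),$$
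*with equality if $\mathcal T$ is thick. The ratio $s/(P-s)$ equals $\gamma/(3-\gamma)+o(1)$ for the full coupling, and tends to $0$ if $T=o(M^3)$.*

*Proof.* By (6), $x_m=\xi+o(1)$. Solve (5) and apply Theorem 3.3, enlarging $K$ if needed. ∎

For uniform factors, equal weights and a thick balanced coupling with $T=o(M^3)$, this reads
$$\operatorname{Loss}(\mathcal T)=1+\frac{I(I+3)}3\cdot\frac{\gamma}{1-\gamma}+o(1).$$
With $I=10$, a loss of $2$ requires about 44 times as many triplets as uniqueness does.

**Proposition 4.3** (optimality of balanced couplings). *For every coupling with $s<\rho$,*
$$\bar x\ge\xi,\qquad x_0\ge\frac{s}{\binom M2-s}(\kappa'+2\xi).$$
*The first inequality is an equality if and only if all degrees are equal. Both are equalities if, in addition, every pair is covered.*

*Proof.* Summing (4) gives $\sum_\tau(1+x_\tau)^{-1}=T-sM$. Dividing (4) by $x_m$ before summing gives $s\sum_mx_m^{-1}=3(T-sM)$. Thus the harmonic mean of the $x_m$ equals $\xi$ for every coupling. The arithmetic mean is larger unless the $x_m$ are all equal, which by (4) and (6) happens exactly when the degrees are equal.

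The function $(z,z')\mapsto(\kappa'+x_0+1/z+1/z')^{-1}$ is concave for $z,z'>0$. Extend the sum in (5) to all pairs and apply Jensen's inequality. This gives $s\le\binom M2x_0/(\kappa'+x_0+2\xi)$. ∎

The next statement does not require thickness. It is proved in Section 6.4.

**Proposition 4.4.** *Let $\mathcal T$ be admissible and $R\le q^2d/4$. Then $\operatorname{Loss}(\mathcal T)\to1$ in probability if and only if $RM/T\to0$.*

**Remark 4.5** (a defective case). It is conjectured in [3, Section 7] that balanced couplings always attain (2). Corollary 4.2 confirms this asymptotically for thick couplings, but the conjecture is false in general.

Take $I=2$ and a Steiner triple system, in which each pair lies in exactly one triplet. The marginals of order at most two are linear functions of a symmetric $(M+1)\times(M+1)$ matrix of rank at most $R$. For $R\le M+1$, such matrices form a variety of dimension $R(M+1)-\binom R2$. Each triplet adds one coordinate, so recoverability forces $\binom R2\le T$. For $M=13$ we have $T=26$, which excludes the value $R=8$ allowed by (2).

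## 5. Reparameterization and structure of the Jacobian

### 5.1. Centered coordinates

Choose $\boldsymbol\Phi\in\mathbb R^{I\times q}$ such that $[\mathbf 1,\boldsymbol\Phi]/\sqrt I$ is orthogonal. Replace each factor by $\boldsymbol\Phi^{\sf T}\mathbf a$, which is bounded and centered, with covariance $\kappa\mathbf I$. A class is then a vector $\mathbf u=(\mathbf u^{(m)})_m$ indexed by $\mathcal V=[M]\times[q]$, and
$$\mathbf a^{(m)}=(\mathbf 1+\boldsymbol\Phi\mathbf u^{(m)})/I.$$

A *row* is a set $\alpha\subset\mathcal V$ whose elements belong to distinct variables, all contained in one triplet. These variables form its *support*. Put $u^\alpha=\prod_{i\in\alpha}u_i$ and $\mathbf v(\mathbf u)=(u^\alpha)_\alpha$. The monomials are orthogonal:
$$\mathbb E[u^\alpha u^{\alpha'}]=\kappa^{|\alpha|}\,1_{\alpha=\alpha'}.\tag{9}$$

The marginals are linearly equivalent to $\mathbf y=\sum_r\lambda_r\mathbf v(\mathbf u_r)$. Encode an observation by $\boldsymbol\varphi\in\mathbb R^{\mathcal V}$, whose $m$-th block is the row of $\boldsymbol\Phi$ indexed by the observed symbol. The empirical version $\widetilde{\mathbf y}$ is then the sample mean of $\mathbf v(\boldsymbol\varphi)$.

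### 5.2. Reduction to a linear model

Let $\mathcal J$ be the Jacobian of $\mathbf y$ in $(\lambda_r,\mathbf u_r)_r$, with the weights unconstrained. Let $Z$ be the class of an observation. Expanding $\mathbf v$ around $\mathbf u_Z$ gives
$$\mathbf v(\boldsymbol\varphi)=\mathcal J\boldsymbol\psi+\boldsymbol\zeta,\qquad\boldsymbol\psi=\big(1_{Z=r},\ 1_{Z=r}(\boldsymbol\varphi-\mathbf u_r)/\lambda_r\big)_r,$$
where $\boldsymbol\zeta$ collects the terms of degrees two and three in $\boldsymbol\varphi-\mathbf u_Z$.

By conditional independence, $\boldsymbol\zeta$ is centered and uncorrelated with $\boldsymbol\psi$. Denote its covariance by $\boldsymbol\Sigma_\theta$. The covariance $\mathbf C^{\rm lab}$ of $\boldsymbol\psi$ is the Cramér–Rao bound when $Z$ is also observed.

The derivative of a marginal estimator inverts $\mathcal J$ on perturbations that preserve $\sum_r\lambda_r$. Since $\widetilde y_\emptyset=1$ is constant, its column $\emptyset$ can be chosen to make it a left inverse $\mathbf L$ of $\mathcal J$. Every left inverse arises in this way, by solving $\mathbf L(\widetilde{\mathbf y}-\mathbf y(\boldsymbol\theta'))=0$. The asymptotic covariance is therefore
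$$\mathbf C^{\rm lab}+\mathbf L\boldsymbol\Sigma_\theta\mathbf L^{\sf T}.\tag{10}$$

We normalize a perturbation $(\dot\lambda_r,\dot{\mathbf u}_r)$ by writing
$$\dot\lambda_r=\frac{3h_{r,0}}{\sqrt P},\qquad\lambda_r\dot{\mathbf u}_r^{(m)}=\frac{\mathbf h_{r,m}}{\sqrt d}-\frac{\mathbf u_r^{(m)}h_{r,0}}{\sqrt P}.\tag{11}$$
Then $\dot{\mathbf y}=\sum_r\mathbf J_r\mathbf h_r$. The blocks $\mathbf J_r$ are independent copies of the matrix $\mathbf J$ with entries
$$J_{\alpha,0}=\frac{(3-|\alpha|)u^\alpha}{\sqrt P},\qquad J_{\alpha,i}=\frac{u^{\alpha\setminus i}\,1_{i\in\alpha}}{\sqrt d}\quad(i\in\mathcal V).$$
We also rescale the noiseless row $\emptyset$ so that $J_{\emptyset,0}=3/\sqrt d$.

Suppose $\boldsymbol\Sigma\succeq0$ is positive definite on a subspace $\mathcal K$. Let $\boldsymbol\Sigma_{\mathcal K}^{-1}$ be the inverse of its compression to $\mathcal K$, extended by zero. This matrix decreases as $\boldsymbol\Sigma$ increases. Define
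$$\mathcal K_{-r}=\bigcap_{t\ne r}\ker\mathbf J_t^{\sf T},\qquad\mathbf X_r(\boldsymbol\Sigma)=\mathbf J_r^{\sf T}\boldsymbol\Sigma_{\mathcal K_{-r}}^{-1}\mathbf J_r.$$
If every $\mathbf X_r(\boldsymbol\Sigma)$ is invertible, the matrices
$$\mathbf L_r=\mathbf X_r(\boldsymbol\Sigma)^{-1}\mathbf J_r^{\sf T}\boldsymbol\Sigma_{\mathcal K_{-r}}^{-1}\tag{12}$$
form a left inverse of $[\mathbf J_1,\dots,\mathbf J_R]$. They satisfy $\mathbf L_r\boldsymbol\Sigma\mathbf w=0$ for all $\mathbf w\in\bigcap_t\ker\mathbf J_t^{\sf T}$. Hence this left inverse minimizes $\mathbf L\boldsymbol\Sigma\mathbf L^{\sf T}$, and the $r$-th diagonal block of the minimum is $\mathbf X_r(\boldsymbol\Sigma)^{-1}$.

### 5.3. Estimates on the blocks

Lemmas 5.1–5.3 and Section 6.1 assume admissibility and
$$\max_mp_m\le\delta d,\qquad P\ge3T/M,\qquad P\ge M/\delta.\tag{13}$$
Thick couplings satisfy (13), because $Md\le3T\le P\delta d$. Nothing else about $\mathcal E$ is used there. We may therefore discard some pairs and their rows, provided the remaining pairs satisfy (13).

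Let $\mathbf J^\circ$ keep only the entries of $\mathbf J$ of degree two in $\mathbf u$. These are the rows of size three in the columns $\mathcal V$, and the rows of size two in column $0$.

Each row of $\mathbf J$ has at most three nonzero entries. The squared column norms are $O(1)$ for $\mathbf J$ and $O(\delta)$ for $\mathbf J-\mathbf J^\circ$. Together with (9), this gives
$$\|\mathbf J\|\le C,\qquad\|\mathbf J-\mathbf J^\circ\|\le C\sqrt\delta,\qquad\mathbb E[\mathbf J\mathbf J^{\sf T}]\asymp\mathbf I/d.\tag{14}$$
Also by (9), $\mathbb E[\mathbf J\mathbf W\mathbf J^{\sf T}]$ and $\mathbb E[\mathbf J^{\sf T}\mathbf G\mathbf J]$ are diagonal whenever $\mathbf W$ and $\mathbf G$ are.

**Lemma 5.1.** *Let $\mathbf G\asymp\mathbf I$ be diagonal, with entries depending only on supports. Put $\mathbf X=\mathbf J^{\sf T}\mathbf G\mathbf J$ and $\mathbf B=\mathbb E\mathbf X$. There is an event $\mathcal G$ of overwhelming probability on which $\mathbf X\succeq c\mathbf I$ and all entries of $\mathbf X^{-1}-\mathbf B^{-1}$ are $o(1)$. Moreover,*
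$$\mathbb E[1_{\mathcal G}\,\mathbf J\mathbf X^{-1}\mathbf J^{\sf T}]=\mathbb E[\mathbf J\mathbf B^{-1}\mathbf J^{\sf T}]+o(1/d).$$

**Lemma 5.2.** *Let $\mathbf J'$ be an independent copy of $\mathbf J$. For each fixed matrix $\mathbf Q$, w.o.p. $\|\mathbf J^{\sf T}\mathbf Q\mathbf J'\|\lesssim\sqrt\delta\,\|\mathbf Q\|$. The probability bound is uniform in $\mathbf Q$.*

**Lemma 5.3.** *Let $R\asymp d$. Then w.o.p. every $\mathbf w\in\bigcap_{t\le R/2}\ker\mathbf J_t^{\sf T}$ satisfies $\|\mathbf w\|\lesssim\|\mathbf w_3\|$, where $\mathbf w_3$ is its restriction to the rows of size three.*

The last lemma does not need (13). Let $\boldsymbol\Sigma_*$ be diagonal, with entries $0,0,(1-\kappa)^2,\sigma$ on the rows of sizes $0,1,2,3$.

**Lemma 5.4.** *Let $\mathcal T$ be admissible and $R\le Cd$.*

1. *The matrix $\boldsymbol\Sigma_\theta$ vanishes on rows of size at most one, and w.o.p. $\|\boldsymbol\Sigma_\theta-\boldsymbol\Sigma_*\|\lesssim\sqrt{\delta d/R}+\delta d/R$.*
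2. *With probability tending to one, $\mathbf C^{\rm lab}\preceq\mathbf C^{\rm CR}\preceq(1+o(1))\mathbf C^{\rm lab}$.*

The four lemmas are proved in Appendix A.

## 6. Proof of the main results

### 6.1. Adding the classes one at a time

Under the assumptions of Theorem 3.3, equation (4) gives $R\asymp d$. Define a diagonal matrix $\mathbf W\asymp\mathbf I$ by
$$W_0=\frac{P\sigma x_0}{R\kappa^3},\qquad W_i=\frac{d\sigma x_m}{R\kappa^2}\quad\text{for $i$ in variable $m$}.$$
Put $\mathbf H=R\,\mathbb E[\mathbf J\mathbf W\mathbf J^{\sf T}]\asymp\mathbf I$ and $\mathbf G=(\boldsymbol\Sigma_*+\mathbf H)^{-1}$. By (9), the entries of $\mathbf G$ on triplets and pairs are
$$g_\tau=\frac1{\sigma(1+x_\tau)},\qquad g_{jk}=\frac{\kappa}{\sigma(\kappa'+x_0+x_j+x_k)}.$$
Up to $O(\delta)$, the diagonal entries of $\mathbb E[\mathbf J^{\sf T}\mathbf G\mathbf J]$ are $q^2\kappa^2P^{-1}\sum_{\mathcal E}g_{jk}$ and $q^2\kappa^2d^{-1}\sum_{\tau\ni m}g_\tau$. Equations (4)–(5) thus give
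$$\mathbb E[\mathbf J^{\sf T}\mathbf G\mathbf J]=\mathbf W^{-1}+o(1).\tag{15}$$

**Proposition 6.1.** *With probability tending to one, for all $r$,*
$$\mathbf X_r(\boldsymbol\Sigma_*)=\mathbf J_r^{\sf T}\mathbf G\mathbf J_r+o(1).$$
*Consequently $\mathbf X_r(\boldsymbol\Sigma_*)\succeq c\mathbf I$, and all entries of $\mathbf X_r(\boldsymbol\Sigma_*)^{-1}-\mathbf W$ are $o(1)$.*

*The same holds with $R+1$ blocks. It also holds with $\sigma\mathbf I$ in place of $\boldsymbol\Sigma_*$, if $\kappa'$ is replaced by $\kappa$ in (5).*

*Proof.* We start with no constraints and an artificial noise $\mathbf H$. At each step we impose the constraints of one class and remove a share of that noise. The two effects nearly cancel in expectation.

Fix a small $\eta>0$. For $0\le t\le R$, set
$$\mathbf H^\pm=(1\pm\eta)\mathbf H,\qquad\boldsymbol\Lambda_t^\pm=\boldsymbol\Sigma_*+(1-t/R)\mathbf H^\pm,\qquad\mathcal K_t=\bigcap_{r\le t}\ker\mathbf J_r^{\sf T}.$$
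Whenever they are defined, let
$$\mathbf G_t^\pm=(\boldsymbol\Lambda_t^\pm)^{-1}_{\mathcal K_t},\qquad\widehat{\mathbf G}_t^\pm=(\boldsymbol\Lambda_{t+1}^\pm)^{-1}_{\mathcal K_t}.$$
For either sign, $\mathbf X_R(\boldsymbol\Sigma_*)=\mathbf J_R^{\sf T}\widehat{\mathbf G}_{R-1}^\pm\mathbf J_R$.

*Step 1: a strict margin.* On rows of sizes two and three, $\mathbf H\preceq(1-2c_1)(\boldsymbol\Sigma_*+\mathbf H)$ for some constant $c_1>0$. The other rows contribute $o(1)$ to $\mathbf B^\pm=\mathbb E[\mathbf J^{\sf T}\mathbf G_0^\pm\mathbf J]$. For large $M$, (15) therefore gives
$$(\mathbf B^+)^{-1}\preceq(1+\eta-c_1\eta)\mathbf W,\qquad(\mathbf B^-)^{-1}\succeq(1-\eta+c_1\eta)\mathbf W.\tag{16}$$

*Step 2: stopping.* There is an absolute $C_1$ such that w.o.p., for every $t<R$,
$$\boldsymbol\Lambda_{t+1}^-\succeq(\log M)^{-C_1}\mathbf I\quad\text{on }\mathcal K_t.\tag{17}$$
This follows from $\mathbf H\asymp\mathbf I$ when $t<\lfloor R/2\rfloor$, and from Lemma 5.3 afterwards. It implies $\|\widehat{\mathbf G}_t^\pm\|\lesssim1$.

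Let $\varepsilon=1/\log M$. A block $\mathbf J$ *passes at time $t$* if it lies in the events of Lemma 5.1 for both $\mathbf G_0^\pm$, and
$$\mathbf J^{\sf T}\widehat{\mathbf G}_t^+\mathbf J\succeq\mathbf J^{\sf T}\mathbf G_0^+\mathbf J-\varepsilon\mathbf I,\qquad\mathbf J^{\sf T}\widehat{\mathbf G}_t^-\mathbf J\preceq\mathbf J^{\sf T}\mathbf G_0^-\mathbf J+\varepsilon\mathbf I.\tag{18}$$
Since $\widehat{\mathbf G}_t^+\preceq\widehat{\mathbf G}_t^-$, a passing block has $\mathbf J^{\sf T}\widehat{\mathbf G}_t^\pm\mathbf J\asymp\mathbf I$.

Write $\mathbb E_t$ for expectation given $\mathbf J_1,\dots,\mathbf J_t$. Let $\pi_t$ be the conditional probability that an independent block fails at time $t$. Let $\Omega_t$ be the event that:

- (17) holds at all times $k\le t$;
- for every $k<t$, we have $\pi_k\le M^{-5}$ and $\mathbf J_{k+1}$ passes at time $k$.

This event depends only on the first $t$ blocks.

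*Step 3: the drift.* Define
$$\mathbf Y_t^\pm=\mathbf J_{t+1}\big(\mathbf J_{t+1}^{\sf T}\widehat{\mathbf G}_t^\pm\mathbf J_{t+1}\big)^{-1}\mathbf J_{t+1}^{\sf T}$$
if $\Omega_t$ holds, $\pi_t\le M^{-5}$ and $\mathbf J_{t+1}$ passes. Otherwise set $\mathbf Y_t^\pm=0$. On $\Omega_t\cap\{\pi_t\le M^{-5}\}$, Lemma 5.1 and (18) give
$$\mathbb E_t\mathbf Y_t^+\preceq\mathbb E[\mathbf J(\mathbf B^+)^{-1}\mathbf J^{\sf T}]+o(1/d),\qquad\mathbb E_t\mathbf Y_t^-\succeq\mathbb E[\mathbf J(\mathbf B^-)^{-1}\mathbf J^{\sf T}]-o(1/d).$$
In the second bound, the failing blocks cost $O(M^{-5})=o(1/d)$. The margin in (16) absorbs the errors, so
$$\mathbb E_t\mathbf Y_t^+\preceq\mathbf H^+/R,\qquad\mathbb E_t\mathbf Y_t^-\succeq\mathbf H^-/R.\tag{19}$$

On $\Omega_t$, the resolvent identity (for $k\le t$) and the projection formula (for $k<t$) read
$$\widehat{\mathbf G}_k^\pm-\mathbf G_k^\pm=\frac1R\widehat{\mathbf G}_k^\pm\mathbf H^\pm\widehat{\mathbf G}_k^\pm+O\big(\|\widehat{\mathbf G}_k^\pm\|^3/R^2\big),\qquad\mathbf G_{k+1}^\pm=\widehat{\mathbf G}_k^\pm-\widehat{\mathbf G}_k^\pm\mathbf Y_k^\pm\widehat{\mathbf G}_k^\pm.$$
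Sum these identities, and use (19) and $R\asymp d\ge1/\delta$. On $\Omega_t$ we obtain
$$\widehat{\mathbf G}_t^+\succeq\mathbf G_0^+-\mathbf S_t^+-o(\varepsilon),\qquad\widehat{\mathbf G}_t^-\preceq\mathbf G_0^--\mathbf S_t^-+o(\varepsilon),\tag{20}$$
where
$$\mathbf S_t^\pm=\sum_{k<t}\widehat{\mathbf G}_k^\pm(\mathbf Y_k^\pm-\mathbb E_k\mathbf Y_k^\pm)\widehat{\mathbf G}_k^\pm.$$
Terms of index $k$ are taken to be zero outside $\Omega_k$.

*Step 4: the fluctuations.* Let $\mathbf J'$ be independent of all the blocks, and add it to the filtration at time zero. For either sign, put
$$\boldsymbol\Delta_k=\mathbf J'^{\sf T}\widehat{\mathbf G}_k\mathbf Y_k\widehat{\mathbf G}_k\mathbf J'\succeq0.$$
Since $\mathbf Y_k\preceq C\mathbf J_{k+1}\mathbf J_{k+1}^{\sf T}$, (14) shows that $\|\boldsymbol\Delta_k\|\lesssim1$ and that its conditional mean has norm $\lesssim1/R$.

The matrix $\widehat{\mathbf G}_k$ is independent of $(\mathbf J',\mathbf J_{k+1})$. Lemma 5.2 therefore gives a deterministic $b\lesssim\delta$ such that w.o.p.
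$$\|\boldsymbol\Delta_k\|\le C\|\mathbf J'^{\sf T}\widehat{\mathbf G}_k\mathbf J_{k+1}\|^2\le b.$$

Replace $\boldsymbol\Delta_k$ by zero when its norm exceeds $b$. With overwhelming probability no term changes. By Markov's inequality, w.o.p. the conditional means also change by at most $1/M$ in total.

The truncated terms satisfy $\boldsymbol\Delta_k^2\preceq b\boldsymbol\Delta_k$. Their centered sum thus has predictable quadratic variation $\lesssim\delta$. By Theorem 2.3, w.o.p.
$$\max_t\|\mathbf J'^{\sf T}\mathbf S_t^\pm\mathbf J'\|\lesssim\sqrt\delta.$$
Together with (20), this shows that $\mathbb E[1_{\Omega_t}\pi_t]$ decays faster than every power of $M$, uniformly in $t$.

*Step 5: conclusion.* The probability that $\Omega_t$ holds and $\mathbf J_{t+1}$ fails equals $\mathbb E[1_{\Omega_t}\pi_t]$. The probability that $\Omega_t$ holds and $\pi_t>M^{-5}$ is at most $M^5\,\mathbb E[1_{\Omega_t}\pi_t]$. A union bound over the first failing time, together with (17), shows that w.o.p. every block passes.

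Apply (18) to $\mathbf J_R$ at time $R-1$, and use $\mathbf G_0^\pm=\mathbf G+O(\eta)$. This gives
$$\|\mathbf X_R(\boldsymbol\Sigma_*)-\mathbf J_R^{\sf T}\mathbf G\mathbf J_R\|\le C\eta.$$
By symmetry and a union bound, the same holds for all $r$. As $\eta$ was arbitrary, the first assertion follows. Lemma 5.1 and (15) give its consequences.

With $R+1$ blocks, take $R+1$ steps; the margin in (16) still gives (19). With noise $\sigma\mathbf I$, identity (15) holds for the modified $x_0$, and all five steps are unchanged. ∎

### 6.2. Proof of Theorem 3.3

*Thick couplings.* By Lemma 5.4,
$$(1-o(1))\boldsymbol\Sigma_*\preceq\boldsymbol\Sigma_\theta\preceq(1+o(1))\boldsymbol\Sigma_*.$$
Hence $\mathbf X_r(\boldsymbol\Sigma_\theta)^{-1}=\mathbf W+o(1)$ entrywise. By (11), the smallest contribution of the second term of (10) to the covariance of $\mathbf u_r^{(m)}$ is
$$\frac{\sigma}{\kappa^2R\lambda_r^2}\Big(x_m\mathbf I+\frac{x_0}\kappa\mathbf u_r^{(m)}\mathbf u_r^{(m){\sf T}}\Big)+o(R).$$
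Multiply by $\boldsymbol\Phi/I$ on the left and by its transpose on the right, using $\boldsymbol\Phi\boldsymbol\Phi^{\sf T}=I\boldsymbol\Pi$. In the original coordinates, the block of $\mathbf C^{\rm lab}$ is $(\operatorname{Diag}\mathbf a-\mathbf a\mathbf a^{\sf T})/\lambda_r$. Part 2 of Lemma 5.4 now gives equality in (7).

We have $\mathbb E(1-\|\mathbf a\|^2)=q(1-\kappa)/I$ and $\mathbb E\|\boldsymbol\Pi\mathbf a\|^2=q\kappa/I$. Taking traces and applying the law of large numbers gives equality in (8).

*Other admissible couplings.* If $\mathcal T$ is not thick, then $M>\delta d$. By Vizing's theorem, $\mathcal E$ is a union of at most $2Kd+1$ matchings. Keep the $\lfloor\sqrt\delta\,d\rfloor$ largest, or all of them if there are fewer. Discard the rows of the other pairs.

The number of remaining pairs is $P'\ge c\sqrt\delta P$. From $P\ge M/\delta$ and (1),
$$P'\ge cM/\sqrt\delta,\qquad P'/d\ge c\,\delta\sqrt M\to\infty.$$
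So (13) holds with $C\sqrt\delta$ in place of $\delta$. The preceding argument applies to the remaining rows, with $x_0$ replaced by a number $O(d/P')=o(1)$. An estimator that uses these rows is a marginal estimator, which proves (7) and (8).

*Identifiability.* Let $X$ be the projective closure of $\mathbf v(\mathbb C^{Mq})$, with all rows kept. It spans its ambient space, because the monomials are distinct. By Proposition 6.1, $[\mathbf J_1,\dots,\mathbf J_{R+1}]$ has full column rank at some point. Thus the $(R+1)$-th secant variety has the dimension required in Theorem 2.2.

The affine tangent space at $\mathbf v(\mathbf u)$ is a graph over the coordinates of size at most one. On it,
$$y_{\{i,k\}}=u_iy_{\{k\}}+u_ky_{\{i\}}-u_iu_ky_\emptyset.$$
Every variable lies in a pair, so this space determines $\mathbf u$. The Gauss map is therefore generically injective, and Theorem 2.2 applies. The exceptional parameters lie in a proper algebraic set invariant under scaling of $\boldsymbol\lambda$. They have measure zero under the simplex constraints. ∎

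### 6.3. Proof of Theorem 3.4

Let $n_\alpha$ be the number of triplets containing the support of $\alpha$. By orthogonality, (3) equals $I^{-3}\sum_\alpha n_\alpha(\widetilde y_\alpha-y_\alpha)^2$, under the constraint $y_\emptyset=1$.

Let $\boldsymbol\Sigma^\circ$ be diagonal, with entry $\sigma/n_\alpha$ for $\alpha\ne\emptyset$ and $0$ at $\emptyset$. For a data error $\mathbf e$, the linearized optimality conditions are
$$\mathbf e-\sum_r\mathbf J_r\mathbf h_r=\boldsymbol\Sigma^\circ\mathbf w,\qquad\mathbf w\in\bigcap_r\ker\mathbf J_r^{\sf T},$$
where $w_\emptyset$ is the Lagrange multiplier. Hence $\mathbf h_r=\mathbf L_r\mathbf e$, with $\mathbf L_r$ given by (12) for $\boldsymbol\Sigma^\circ$.

By Lemma 5.3, $\mathbf Q_r=(\boldsymbol\Sigma^\circ)^{-1}_{\mathcal K_{-r}}$ exists and $\|\mathbf Q_r\|\lesssim1$ w.o.p. By monotonicity and Proposition 6.1,
$$\mathbf X_r(\boldsymbol\Sigma^\circ)\succeq\mathbf X_r(\sigma\mathbf I)\succeq c\mathbf I.$$
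Let $\mathbf P_2$ project onto the rows of size two. Since $\boldsymbol\Sigma_*\preceq\boldsymbol\Sigma^\circ+\mathbf P_2$,
$$\mathbf L_r\boldsymbol\Sigma_\theta\mathbf L_r^{\sf T}\preceq(1+o(1))\big(\mathbf X_r(\sigma\mathbf I)^{-1}+\mathbf L_r\mathbf P_2\mathbf L_r^{\sf T}\big).$$

By (1) and $T\le\delta M^3$, we have $d/P\le\sqrt{6\delta}$. Both versions of $x_0$ therefore tend to zero. By Proposition 6.1, the first term gives the optimal error up to a factor $1+o(1)$.

By (11), the second term adds at most
$$CR^2\Big(\frac{\|\mathbf P_2\mathbf Q_r\mathbf J_r\|_F^2}{d}+\frac{M\|\mathbf Q_r\|^2}{P}\Big)\tag{21}$$
to the error of class $r$. The matrix $\mathbf Q_r$ is independent of $\mathbf J_r$. By (14), the conditional mean of the squared Frobenius norm is at most $C\|\mathbf Q_r\|^2P/d\le C\|\mathbf Q_r\|^2\delta M$.

By Markov's inequality, the sum of (21) over $r$ is $o(R^2M)$ in probability. The optimal total error has order $R^2M$, which completes the proof. ∎

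### 6.4. Proof of Proposition 4.4

Note that $d\asymp T/M$. Suppose first that $R/d\to0$. Add independent blocks until there are $\lfloor q^2d/4\rfloor$ of them. By (6), Proposition 6.1 applies at this rank, after discarding pairs as in Section 6.2 if necessary.

The first $R$ matrices (12) form a left inverse for the original blocks, with $\mathbf L_r\boldsymbol\Sigma_*\mathbf L_r^{\sf T}\preceq C\mathbf I$. Lemma 5.4 gives $\boldsymbol\Sigma_\theta\preceq(2+o(d/R))\boldsymbol\Sigma_*$. By (11), the excess covariance of each factor is at most $C(R^2/d)(2+o(d/R))=o(R)$. Thus the loss tends to $1$.

Suppose now that $R/d$ is bounded below along a subsequence. Let $\mathbf w$ be the row of a left inverse of $\mathcal J$ that corresponds to $u_{r,i}$. For $t\ne r$,
$$\mathbf w^{\sf T}\big(\partial_i\mathbf v(\mathbf u_r)-\partial_i\mathbf v(\mathbf u_t)\big)=1/\lambda_r.$$
The vector in parentheses has squared norm at most $Cd$ and vanishes on rows of size at most one. Lemma 5.4 then gives $\mathbf w^{\sf T}\boldsymbol\Sigma_\theta\mathbf w\ge cR^2/d$. By (10), the loss is at least $1+cR/d-o(1)$. ∎

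## 7. Conclusion

For random models and thick couplings, the accuracy attainable from 3D marginals is determined by equations (4)–(5). For balanced couplings, the excess error grows like $\gamma/(1-\gamma)$ and diverges at the counting bound of [3]. The equations also explain the advantage of balance: the number of triplets fixes the harmonic mean of the $x_m$, while the error depends on their arithmetic mean.

The sample size tends to infinity before $M$ does, and we make no claim about the cost of minimizing (3). For admissible couplings that are not thick, the pairs carry a share of the information that (4) ignores. There we obtain an upper bound and the criterion of Proposition 4.4, and the exact constant remains open.

## Appendix A. Technical proofs

*Proof of Lemma 5.1.* By (14), we may replace $\mathbf J$ by $\mathbf J^\circ$ in $\mathbf X$ and $\mathbf B$, with error $O(\sqrt\delta)$. Column $0$ is then orthogonal to the others. Write $z_j=\|\mathbf u^{(j)}\|^2$, which has mean $q\kappa$. The blocks of the Gram matrix are:

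- $P^{-1}\sum_{\mathcal E}g_{jk}z_jz_k$ in position $(0,0)$;
- $d^{-1}\sum_{\{j,k,l\}\in\mathcal T}g_{jkl}z_kz_l\,\mathbf I$ in position $(j,j)$;
- $d^{-1}\big(\sum_lg_{jkl}z_l\big)\mathbf u^{(j)}\mathbf u^{(k){\sf T}}$ in position $(j,k)$, where $g_{jkl}=0$ outside $\mathcal T$.

For the first two kinds, the squared effects of changing one variable sum to $O(\delta)$. By the bounded differences inequality, these blocks are w.o.p. within $\lesssim\sqrt\delta$ of their means.

For the third kind, put $\mathbf F_l=(g_{jkl}/d)_{j,k}$. Row sums give $\|\mathbf F_l\|\le C\delta$ and $\|\sum_l\mathbf F_l^2\|\le C\delta$. By Theorem 2.3, $\sum_lz_l\mathbf F_l$ is w.o.p. within $\lesssim\sqrt\delta$ of $\mathbf F=q\kappa\sum_l\mathbf F_l$.

Let $\mathbf U$ be the matrix whose $j$-th column is $\mathbf u^{(j)}$, placed in the block of variable $j$. We have shown that w.o.p.
$$\mathbf X=\mathbf B+\mathbf U\mathbf F\mathbf U^{\sf T}+o(1).\tag{22}$$
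Here $\mathbf B\asymp\mathbf I$ is scalar on each variable, and the columns of $\mathbf F$ have squared norms $O(\delta)$.

It suffices to prove positivity for $\mathbf G=\mathbf I$. Put $\mathbf D=\operatorname{Diag}(d_j)$, and multiply the rows and columns of variable $j$ by $\sqrt{d/d_j}$. The part of (22) indexed by $\mathcal V$ becomes
$$q\kappa\big(q\kappa\,\mathbf I+\mathbf U\widehat{\mathbf F}\mathbf U^{\sf T}\big)+o(1),\qquad\widehat{\mathbf F}=\mathbf D^{-1/2}\mathbf V^{\sf T}\mathbf V\mathbf D^{-1/2}-\mathbf I.$$
By admissibility, the negative part $\widehat{\mathbf F}_-$ has norm at most $1-K^{-2}$. The columns $\mathbf f_j$ of its square root satisfy
$$\|\mathbf f_j\|^2=(\widehat{\mathbf F}_-)_{jj}\le\|\widehat{\mathbf F}\mathbf e_j\|\le C\sqrt\delta.$$
Theorem 2.3 then gives, w.o.p.,
$$\|\mathbf U\widehat{\mathbf F}_-\mathbf U^{\sf T}\|=\Big\|\sum_jz_j\mathbf f_j\mathbf f_j^{\sf T}\Big\|\le q\kappa(1-K^{-2})+o(1).$$
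Hence $\mathbf X\succeq c\mathbf I$.

Let $\mathcal G$ be the intersection of these events. On $\mathcal G$, (22) implies that for every $\mathbf h$,
$$\|(\mathbf X^{-1}-\mathbf B^{-1})\mathbf h\|\le o(1)\|\mathbf h\|+C\|\mathbf F\mathbf U^{\sf T}\mathbf B^{-1}\mathbf h\|.\tag{23}$$
Taking coordinate vectors proves the entrywise assertion.

Finally, take $\mathbf h=\mathbf J^{\sf T}\mathbf w$ for a fixed unit vector $\mathbf w$. If $B_j$ is the value of $\mathbf B$ on variable $j$, then
$$\mathbf F\mathbf U^{\sf T}\mathbf B^{-1}\mathbf h=\frac1{\sqrt d}\sum_\alpha w_\alpha u^\alpha\sum_{j\in\operatorname{supp}\alpha}B_j^{-1}\mathbf F\mathbf e_j.$$
By (9), its mean squared norm is $O(\delta/d)$. Also $\mathbb E\|\mathbf h\|^2=O(1/d)$. Cauchy–Schwarz and (23) give $\mathbb E[1_{\mathcal G}|\mathbf h^{\sf T}(\mathbf X^{-1}-\mathbf B^{-1})\mathbf h|]=o(1/d)$. The complement of $\mathcal G$ contributes $o(1/d)$ to $\mathbb E[\mathbf h^{\sf T}\mathbf B^{-1}\mathbf h]$. ∎

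*Proof of Lemma 5.2.* Assume $\|\mathbf Q\|=1$. By (14), it suffices to treat $\mathbf J^\circ$. Its column $i$ is
$$\frac{\omega_i}2\sum_{k,l\in\mathcal V}u_ku_l\,\mathbf e_{[ikl]}.$$
For $i\in\mathcal V$, we have $\omega_i=d^{-1/2}$ and $[ikl]=\{i,k,l\}$. For $i=0$, we have $\omega_0=P^{-1/2}$ and $[0kl]=\{k,l\}$. All sums are restricted to distinct indices that form a row.

Put each variable in a set $\Gamma$ independently with probability $1/2$. The sum above is four times the average of its restriction to $k$ in $\Gamma$ and $l$ outside $\Gamma$. Do the same for $\mathbf J'$. For fixed partitions, the product is then multilinear in four independent families. Splitting it into $q^4$ parts makes each family consist of independent scalars.

Apply Theorem 2.4 to each family in turn. Each application moves one summation index to the row side or to the column side. The $L^p$ norm is thus at most $Cp^2$ times the largest norm of a flattening of the array $\omega_i\omega_{i'}Q_{[ikl],[i'k'l']}$, with $i$ on the row side and $i'$ on the column side.

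Such a flattening splits $(k,l)$ into two possibly empty groups $(a,b)$, and $(k',l')$ into $(a',b')$. Its norm is the maximum, over unit arrays $f,g$, of
$$\sum\omega_i\omega_{i'}\,Q_{[iab],[i'a'b']}\,f_{ia,b'}\,g_{i'a',b}.\tag{24}$$
Each row has at most six ordered representations, so the matrix $(Q_{[ikl],[i'k'l']})$ has norm at most $6$.

First fix $b,b'$ and use this norm bound. Then apply Cauchy–Schwarz in $b,b'$. This bounds (24) by $6\sqrt{AA'}$, where
$$A=\max_{i,a}\ \omega_i^2\,\#\{b:[iab]\text{ is a row}\}$$
and $A'$ is defined likewise. Admissibility and (13) give $A\le C$ always, and $A\le C\delta$ when $a$ is nonempty.

If $a$ and $a'$ are both empty, fix $i,i'$ instead and apply Cauchy–Schwarz in $i,i'$. This bounds (24) by
$$6\max_b\sum_{i:\,[ib]\text{ is a row}}\omega_i^2\le C\delta.$$
All flattenings thus have norm $O(\sqrt\delta)$. Markov's inequality with $p=(\log M)^2$ concludes the proof. ∎

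*Proof of Lemma 5.3.* Let $\mathbf N_t$ be the submatrix of $\mathbf J_t$ with rows of sizes one and two and columns in $\mathcal V$. Then $\|\mathbf N_t\|^2\le C\delta$ and $\mathbb E[\mathbf N_t\mathbf N_t^{\sf T}]\asymp\mathbf I/d$. By Theorem 2.3 and (14), w.o.p.
$$\sum_{t\le R/2}\mathbf N_t\mathbf N_t^{\sf T}\succeq c\mathbf I,\qquad\Big\|\sum_{t\le R/2}\mathbf J_t\mathbf J_t^{\sf T}\Big\|\lesssim1.$$

Split $\mathbf w$ by row size into $w_\emptyset$, $\mathbf w_{12}$ and $\mathbf w_3$. The equations indexed by $\mathcal V$ give $\|\mathbf N_t^{\sf T}\mathbf w_{12}\|=\|\mathbf J_t^{\sf T}\mathbf w_3\|$. Squaring and summing over $t$ yields $\|\mathbf w_{12}\|\lesssim\|\mathbf w_3\|$.

The equation indexed by $0$ gives $3|w_\emptyset|/\sqrt d\le\|\mathbf J_t^{\sf T}\mathbf w_{12}\|$. Squaring and summing yields $|w_\emptyset|\lesssim\|\mathbf w_{12}\|$. ∎

*Proof of Lemma 5.4.* For part 1, write $\boldsymbol\Sigma_\theta=\sum_r\lambda_r\boldsymbol\Gamma(\mathbf u_r)$, where $\boldsymbol\Gamma$ is the covariance of $\boldsymbol\zeta$ given the class. It vanishes on rows of size at most one.

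After averaging over the factors, the observed symbols are independent and uniform. So $\mathbf v(\boldsymbol\varphi)$ has second moment $\mathbf I$. The constant, linear and remaining terms of its expansion are orthogonal. By (9), the first two have diagonal second moments, equal to $\kappa^k$ and $k\kappa^{k-1}(1-\kappa)$ on rows of size $k$. Subtracting gives $\mathbb E\boldsymbol\Gamma=\boldsymbol\Sigma_*$.

Next,
$$\mathbf w^{\sf T}\boldsymbol\zeta=\sum_{|\alpha'|\in\{2,3\}}(\boldsymbol\varphi-\mathbf u)^{\alpha'}\sum_{\alpha\supseteq\alpha'}w_\alpha u^{\alpha\setminus\alpha'}.$$
Terms with different supports are uncorrelated given the class. Each inner sum has at most $1+q\delta d$ terms, and each $w_\alpha$ occurs at most four times. Hence $\|\boldsymbol\Gamma\|\le C\delta d$. Theorem 2.3, with $b,v\le C\delta d/R$, proves part 1.

For part 2, note that $R\le CM^2$. Since $\nu$ has a bounded density, all factor entries exceed $M^{-5}$ with probability tending to one. By Hoeffding's inequality, w.o.p. $\|\mathbf u_r-\mathbf u_t\|^2\ge cM$ for all $r\ne t$.

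On these events, let $\widehat Z$ be the class whose vector $\mathbf u_r$ is nearest to $\boldsymbol\varphi$. Hoeffding's inequality gives $\Pr(\widehat Z\ne Z)\le Re^{-cM}$. The score $\mathbf g(\boldsymbol\varphi,Z)$ of a labeled observation is bounded by a power of $M$.

The labeled Fisher information exceeds the unlabeled one by $\mathbb E\operatorname{Cov}(\mathbf g\mid\boldsymbol\varphi)\succeq0$. The norm of this matrix is at most $\mathbb E\|\mathbf g(\boldsymbol\varphi,Z)-\mathbf g(\boldsymbol\varphi,\widehat Z)\|^2$, which is exponentially small. The labeled information is at least $(c/R)\mathbf I$ on the tangent space of the constraints. Inverting proves part 2. ∎
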